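# The strength of pairing for multi-stage stochastic integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much can be gained by pairing inequalities from different scenarios of a multi-stage stochastic integer program, and how the gain depends on the order of pairing. We consider covering and related models with non-negative linear objectives, and inequalities with non-negative coefficients. The largest factor by which the tree inequalities of Guan, Ahmed and Nemhauser improve the bound given by the scenario convex hulls is, as a supremum, $e/(e-1)$. For sequential pairing it is $2$, and for $r$ rounds of sequential pairing it is $r+1$. For pairing $K$ inequalities in an arbitrary order it is $\frac14\log_2K+O(\log\log K)$. For mixed 0-1 programs we characterize what unlimited pairing can derive. It yields the convex hull of every mixed 0-1 covering program with at most one continuous variable. Finally, optimizing over all inequalities obtainable by pairing the rows of a given system is PSPACE-complete.

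## 1 Introduction

This paper concerns the limits of a general method for generating cuts for stochastic integer programs. Guan, Ahmed and Nemhauser [10] start from *path inequalities*, each valid for one scenario, and combine them with the *pairing* operation of [9]. Their *tree inequalities* come from pairing sequentially, in increasing order of the right-hand sides. For the rows of a stochastic dynamic knapsack set they prove that no other order does better [10, Theorem 7]. We ask what the method can add once the convex hull of every scenario is known, and whether the sequential order remains the right one in general.

We measure a family of cuts by its *gain*, the supremum of the factor by which it raises the bound given by the scenario hulls. We assume that the path inequalities have non-negative coefficients, and that the objective has non-negative coefficients and no constant term. We also assume a scaling property that holds for all covering programs and for the lot-sizing set of [10]. The gains are then as follows, where $K$ bounds the number of path inequalities in each cut, counted with repetition.

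| Family of cuts | Gain |
|---|---|
| tree inequalities | $1/(1-(1-1/K)^K)$, which increases to $e/(e-1)$ |
| sequential pairing | $2K/(K+1)$ |
| $r$ rounds of sequential pairing, $K$ unlimited | $r+1$ |
| pairing in any order | $\frac14\log_2K+O(\log\log K)$ |
| pairing in any order, $K$ unlimited, $N$ scenarios | $N$ |

Thus the gain of the sequential order is bounded regardless of the numbers of stages and scenarios, while that of other orders is not. We also determine exactly which inequalities of a mixed 0-1 program can be reached by pairing, and the complexity of optimizing over all orders.

Tree inequalities are closely related to mixing inequalities [7, 11], whose rank is studied in [4, 5]. The closest results on strength are those of Bodur et al. [1] and of Dey, Molinaro and Wang [6]. The former bound the effect of one round of split cuts on suitably normalized covering problems by a constant factor, which compounds over successive rounds. The latter show that single-scenario cuts leave a worst-case gap of $N$ on two-stage covering programs. Neither distinguishes between orders of pairing. Logarithmic bounds for $K$ covering rows are familiar from randomized rounding [13]. The new points in the fourth line of the table are the constant $\frac14$ and its attainment by pairing.

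Section 2 fixes notation. Section 3 proves a composition rule for the strength of one pairing. Section 4 treats tree inequalities and sequential pairing, and Section 5 treats arbitrary orders. Section 6 lists open questions.

## 2 Notation and Preliminaries

### 2.1 Multi-stage stochastic integer programs

Let $\mathcal T$ be a scenario tree with node set $\mathcal V$ and $N$ leaves, called scenarios. Let $\mathcal P(i)$ be the path from the root to node $i$. We consider $\min\{fz: z\in X_{\mathcal T}\}$ with rational data, where $f\ge0$ includes the node probabilities and

$$X_{\mathcal T}=\Big\{z=(x,y):\ \sum_{k\in\mathcal P(i)}(G_{ik}x^k+A_{ik}y^k)\ge b^i\ \ (i\in\mathcal V),\ \ 0\le z\le u,\ \ y\text{ integer}\Big\}.$$

Here $(x^k,y^k)$ are the variables of node $k$. Upper bounds may be infinite, and the finite bounds of integer variables are positive integers. The program is a *covering program* if all $G_{ik}$ and $A_{ik}$ are non-negative.

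Subscripts on variables denote scalar coordinates. We write $z(J)=\sum_{j\in J}z_j$ and $\alpha^+=\max\{\alpha,0\}$. Minima and maxima of vectors are taken coordinate by coordinate.

### 2.2 Path sets and the path bound

The *path set* $X_i$ is obtained from $X_{\mathcal T}$ by deleting the constraints of the nodes outside $\mathcal P(i)$. All variables, bounds and integrality conditions are kept. Let

$$P=\bigcap_{i\text{ a leaf}}\operatorname{conv}X_i .$$

The *path bound* $\min\{fz:z\in P\}$ is the best bound obtainable from single scenarios. It is also the bound of scenario decomposition [2].

We call a program *scalable* if $\min\{\rho z,u\}\in P$ for all $z\in P$ and $\rho\ge1$. Recall that the lot-sizing set of [10], with initial stock $s$, capacities $a_i$ and cumulative demands $d_{0i}$, is

$$s+\sum_{k\in\mathcal P(i)}x_k\ge d_{0i},\qquad 0\le x_i\le a_iy_i,\qquad y_i\in\{0,1\}\quad(i\in\mathcal V),\qquad s\ge0. \tag{1}$$

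**Lemma 1** *Covering programs are scalable. So is (1), with upper bounds $\infty$, $a_i$ and $1$ on $s$, $x_i$ and $y_i$.*

**Proof:** Write $z$ as a convex combination of points of $X_i$. In a covering program we can raise one coordinate of all these points to its upper bound, or to a large integer if it has none. By convexity, $\operatorname{conv}X_i$ is closed under increasing coordinates within their bounds. In (1) this argument applies to $s$ and $y$. Afterwards it allows each $x_k$ on the path to be raised as far as $a_ky_k$. This suffices because $\min\{\rho x_k,a_k\}\le a_k\min\{\rho y_k,1\}$. □

### 2.3 Pairing and tree inequalities

From now on, every inequality $cz\ge b$ to be paired or derived has $c\ge0$. It *dominates* $c'z\ge b'$ if $c\le c'$ and $b\ge b'$. A *path inequality* is valid for some $X_i$ and involves only variables of $\mathcal P(i)$.

Consider a *lower* inequality $c^1z\ge b_1$ and an *upper* inequality $c^2z\ge b_2$, with $\Delta=b_2-b_1\ge0$. Their *pairing* is $cz\ge b_2$, where

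$$c_j=\begin{cases}\max\{c^1_j,c^2_j\}&\text{if } z_j\text{ is continuous},\\ \min\{c^1_j+\Delta,\ \max\{c^1_j,c^2_j\}\}&\text{if } z_j\text{ is integer}.\end{cases}$$

It holds at every non-negative mixed-integer point that satisfies both inequalities [9]. Let $J$ be the set of integer coordinates with $c^1_j+\Delta<c^2_j$, and let $\mathbf 1_J$ be its indicator vector. Then

$$c=d+\Delta\mathbf 1_J,\quad\text{where } d\ge c^1\text{ and } d_j\ge c^2_j\text{ for all } j\notin J. \tag{2}$$

An *order* is a finite rooted binary tree in which each inner vertex has a lower and an upper child. Its leaves are called *inputs* and carry path inequalities, with repetition allowed. Each inner vertex carries the pairing of its children, and the root carries a *pairing inequality*. In *sequential pairing* the inputs are sorted by right-hand side, and each in turn is paired, as the upper inequality, with the result so far.

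Let $c^kz\ge b_k$, $k=1,\dots,K$, be path inequalities with $0=b_0\le b_1\le\dots\le b_K$. Let $V_k$ be the set of coordinates on the $k$th path, and put $\bar c=\max_kc^k$. The *tree inequality* of [10, Theorem 2] is

$$\sum_{j\text{ continuous}}\bar c_jz_j+\sum_{j\text{ integer}}\min\Big\{\bar c_j,\sum_{k:\,j\in V_k}(b_k-b_{k-1})\Big\}z_j\ \ge\ b_K. \tag{3}$$

The knapsack and lot-sizing cuts of [10] have this form.

Given a family of cuts, divide the infimum of $fz$ over the points of $P$ satisfying all of them by the path bound. The *gain* of the family is the supremum of this ratio over scalable programs with $f\ge0$ and a positive finite path bound.

## 3 The strength of one pairing

Following Goemans [8], we compare relaxations by scaling their points. Let $Z\supseteq P$ be the set of vectors $z$ such that, for each leaf $i$, some point of $\operatorname{conv}X_i$ is at most $z$. For $\rho\ge1$, an inequality $cz\ge b$ has *strength at most $\rho$* if

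$$c\cdot\min\{\rho z,u\}\ge b\quad\text{for all } z\in Z .$$

Path inequalities have strength at most $1$. Having strength at most $\rho$ is preserved by non-negative combinations and by passing to a dominated inequality.

If all cuts of a family have strength at most $\rho$, its gain is at most $\rho$. Indeed, for $z\in P$ the point $\min\{\rho z,u\}$ lies in $P$, satisfies the cuts, and costs at most $\rho fz$. This is our only use of scalability. The bounds on strength hold for every program of Section 2.1.

### 3.1 Conditioning

The next lemma combines filtering [14] with the treatment of bounded variables used for knapsack cover inequalities [3].

**Lemma 2** *Let $cz\ge b$ have strength at most $\rho$, and let $z\in Z$. Let $J$ be a set of integer coordinates, and let $d\ge0$ satisfy $d_j\ge c_j$ for $j\notin J$. For a set $U$ of coordinates with finite upper bounds, put*

$$\kappa=\sum_{j\in U}d_ju_j,\qquad w=\sum_{j\notin U}d_jz_j. \tag{4}$$

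*Then $(b-\kappa)^+(1-z(J))\le\rho w$.*

**Proof:** We may assume $q=z(J)<1$. Define $z'$ to be zero on $J$ and equal to $z/(1-q)$ elsewhere.

For each leaf $i$, there is a finitely supported random point $\xi\in X_i$ with $\mathbb E\xi\le z$. Since $\xi(J)$ is a non-negative integer with mean at most $q$, it is zero with probability at least $1-q$. The conditional mean of $\xi$ on this event lies in $\operatorname{conv}X_i$ and is at most $z'$. Hence $z'\in Z$, and

$$b\le c\cdot\min\{\rho z',u\}\le\kappa+\frac{\rho w}{1-q}.\qquad\square$$

### 3.2 The composition rule

For $\rho_1,\rho_2\ge1$, define $\rho_1\oplus\rho_2$ by

$$\frac1{\rho_1\oplus\rho_2}=\min_{\omega\ge0}\big\{\omega+(1-\rho_1\omega)^+(1-\rho_2\omega)^+\big\}. \tag{5}$$

This operation is symmetric and non-decreasing in each argument. Taking $\omega=1/\max\{\rho_1,\rho_2\}$ shows that $\rho_1\oplus\rho_2\ge\max\{\rho_1,\rho_2\}$.

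Put $\sigma=\rho_1+\rho_2$ and $\lambda=|\rho_1-\rho_2|$. On $[0,1/\max\{\rho_1,\rho_2\}]$ the function in (5) equals $1-(\sigma-1)\omega+\rho_1\rho_2\omega^2$, and beyond this interval it increases. The minimizer of the quadratic lies in the interval exactly when $\lambda\le1$. Therefore

$$\rho_1\oplus\rho_2=\begin{cases}\dfrac{\sigma^2-\lambda^2}{2\sigma-1-\lambda^2}&\text{if }\lambda\le1,\\[2mm] \max\{\rho_1,\rho_2\}&\text{if }\lambda\ge1.\end{cases} \tag{6}$$

**Theorem 1** *The pairing of two inequalities of strengths at most $\rho_1$ and $\rho_2$ has strength at most $\rho_1\oplus\rho_2$.*

**Proof:** Use the notation of (2), with $\rho_1$ belonging to the lower inequality. Let $\rho=\rho_1\oplus\rho_2$ and $z\in Z$. Put $\bar z=\min\{\rho z,u\}$ and $U=\{j:\rho z_j>u_j\}$.

If $J$ meets $U$, then $\bar z(J)\ge1$. Since $\rho\ge\rho_1$, we obtain $c\bar z\ge c^1\bar z+\Delta\ge b_2$.

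Otherwise, with $\kappa,w$ as in (4) and $q=z(J)$,

$$c\bar z=\kappa+\rho(w+\Delta q).$$

We may assume $\beta=b_2-\kappa>0$. Put $\omega=w/\beta$. Lemma 2, applied to the lower inequality with the empty set in place of $J$, gives $b_1-\kappa\le\rho_1w$. Hence $\Delta\ge\beta(1-\rho_1\omega)^+$. Applied to the upper inequality, it gives $q\ge(1-\rho_2\omega)^+$. By (5), $w+\Delta q\ge\beta/\rho$, and so $c\bar z\ge b_2$. □

The second case of (6) explains why the order matters. Once the bound on the accumulated inequality exceeds that on the new inequalities by one, further pairing cannot increase it.

## 4 Tree inequalities and sequential pairing

### 4.1 The tree inequalities

Let $\tau_K=1/(1-(1-1/K)^K)$. This sequence increases to $e/(e-1)$. Constants of this form are familiar from the ski rental problem [12].

**Theorem 2** *A tree inequality formed from at most $K$ path inequalities has strength at most $\tau_K$. The gain of this family is $\tau_K$. It is attained by a two-stage stochastic dynamic knapsack problem, and by a two-stage uncapacitated instance of (1).*

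**Proof:** Since $\tau_K$ increases, we may assume that there are exactly $K$ path inequalities. Let $S$ be the set of coordinates whose coefficient in (3) is $\bar c_j$. Let $d$ equal $\bar c$ on $S$ and zero elsewhere, and put $J_k=V_k\setminus S$. Then (3) reads

$$dz+\sum_{k=1}^K(b_k-b_{k-1})\,z(J_k)\ge b_K .$$

Each $J_k$ consists of integer coordinates, and $d\ge c^k$ outside $J_k$.

Fix $z\in Z$ and $\rho=\tau_K$. Define $\bar z$ and $U$ as in the proof of Theorem 1, and $\kappa,w$ by (4). For $k=0,\dots,K$, put $\beta_k=(b_k-\kappa)^+$ and $q_k=(1-w/\beta_k)^+$, with $q_k=0$ if $\beta_k=0$. Lemma 2 gives $z(J_k)\ge q_k$. Integer variables have upper bounds at least one, so $\bar z(J_k)\ge\min\{1,\rho q_k\}$.

We have $d\bar z=\kappa+\rho w$ and $b_k-b_{k-1}\ge\beta_k-\beta_{k-1}$. It therefore suffices to prove

$$\rho w+\sum_{k=1}^K(\beta_k-\beta_{k-1})\min\{1,\rho q_k\}\ge\beta_K .$$

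The $q_k$ are non-decreasing. Let $m\ge0$ be the last index with $\rho q_m<1$. The terms with $k>m$ sum to $\beta_K-\beta_m$, so it remains to show that

$$W:=w+\sum_{k=1}^m(\beta_k-\beta_{k-1})q_k\ \ge\ \beta_m/\rho. \tag{7}$$

We may assume $\beta_m>0$. Then $w>0$, since otherwise $q_m=1$. Put $\alpha_k=\max\{w,\beta_k\}$ for $1\le k\le m$, and $\alpha_k=\alpha_m$ for $m<k\le K$. Then $w+\beta_1q_1=\alpha_1$, which proves (7) when $K=1$. For $2\le k\le m$ we have $\beta_k-\beta_{k-1}\ge\alpha_k-\alpha_{k-1}$ and $q_k\ge1-\alpha_1/\alpha_k$. Hence, for $K\ge2$,

$$W\ge\alpha_1+\sum_{k=2}^K(\alpha_k-\alpha_{k-1})\Big(1-\frac{\alpha_1}{\alpha_k}\Big)=\alpha_K-\alpha_1\sum_{k=2}^K\Big(1-\frac{\alpha_{k-1}}{\alpha_k}\Big).$$

Let $\theta=(\alpha_1/\alpha_K)^{1/(K-1)}$. The arithmetic-geometric mean inequality gives

$$W\ge\alpha_K\big(1-(K-1)\theta^{K-1}(1-\theta)\big).$$

The factor in parentheses is smallest at $\theta=1-1/K$, where it equals $1/\tau_K$. Since $\alpha_K\ge\beta_m$, this proves (7).

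For tightness, let $K\ge2$, $b_0=0$ and $b_k=(1-1/K)^{K-k}$ for $k\ge1$. Place $x\ge0$ and a binary $y_0$ at the root. Give scenario $k$ a binary $y_k$ and the constraint $x+y_0+b_ky_k\ge b_k$. The tree inequality is

$$x+y_0+\sum_{k=1}^K(b_k-b_{k-1})y_k\ge1,$$

and we take its left-hand side as the objective. The point $x=b_1$, $y_0=0$, $y_k=1-b_1/b_k$ belongs to $P$, because each $(x,y_k)$ is a convex combination of $(b_k,0)$ and $(0,1)$. Its cost is $1-b_1(K-1)/K=1/\tau_K$. For lot-sizing, read $x$ as the initial stock, take capacities $a_0=1$ and $a_k=b_k$, and set $x_k=a_ky_k$. □

The next example shows why the objective may not contain a negative constant. Such a constant appears when holding costs are expressed in the variables of (1).

**Example 1** In (1), take a root $0$ with zero demand and two children with demands $1$ and $1+\varepsilon$, where $0<\varepsilon\le1$. All capacities are $2$. Minimize $(s+x_0+x_1-1)/\varepsilon+y_2$. The point with $s=1$, $x_2=\varepsilon$, $y_2=\varepsilon/(1+\varepsilon)$ and all other coordinates zero lies in $P$ and costs less than $\varepsilon$. The tree inequality $s+x_0+x_1+\varepsilon y_2\ge1+\varepsilon$ raises the bound to $1$. □

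### 4.2 Instances for a given order

The following lemma is the branching induction of Nemhauser and Wolsey [15], arranged so that only pairing is used.

Fix an inequality $gx+ay\ge b$ with integer variables $y_1,\dots,y_n$, and an order of depth at most $n$. Label a vertex at depth $t$ by $(t,H)$, where $H\subseteq\{1,\dots,t\}$ is the set of steps at which the path from the root enters an upper child. An inequality *fits* this vertex if

- its right-hand side is $b-\sum_{j\le t,\,j\notin H}a_j$,
- its coefficients on $x$ are at most $g$, and
- its coefficient on $y_j$ is zero for $j\le t$ with $j\notin H$, and at most $a_j$ for $j>t$.

**Lemma 3** *If every input carries an inequality that fits it, the resulting pairing inequality dominates $gx+ay\ge b$.*

**Proof:** Suppose that the inequalities at the two children of $(t,H)$ fit. Then $\Delta=a_{t+1}$, and the lower inequality has coefficient zero on $y_{t+1}$. The pairing thus has coefficient at most $a_{t+1}$ on $y_{t+1}$. Each other coefficient is at most the larger of the two given ones. So the pairing fits $(t,H)$. By induction the root inequality fits $(0,\emptyset)$. □

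Given an order of depth at most $n$ and a rational $b$, define a two-stage covering program, the *test instance*, as follows. The root has variables $x\ge0$ and $y\in\{0,1\}^n$, and the objective is $x+\sum_jy_j$. Each input $(t,H)$ gives a scenario with the single constraint

$$x+\beta^+y(H)+\sum_{j>t}y_j\ge\beta,\qquad\text{where }\beta=b-t+|H|. \tag{8}$$

By Lemma 3, pairing these constraints raises the bound to at least $b$.

**Lemma 4** *For $0<q\le1$, the point $(x^*,q,\dots,q)$ lies in the convex hull of scenario (8) if*

*(i) $t=n$ and $x^*\ge(1-|H|q)^+\beta^+$, or*

*(ii) $(|H|+1)q=1$ and $x^*\ge q(\beta-n+t)^+$.*

**Proof:** By the proof of Lemma 1, it suffices to find a point of the hull that is at most the given point. The points $(0,e_j)$, $j\in H$, are feasible.

In case (i), average these points if $|H|q\ge1$. Otherwise give each weight $q$, and give the remaining weight to $(\beta^+,0)$.

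In case (ii), give weight $q$ to each of them and to the point with $x=(\beta-n+t)^+$ and $y_j=1$ exactly for $j>t$. □

### 4.3 Sequential pairing

Path inequalities are said to be of *round $0$*. An inequality of *round $r$* is a sequential pairing of any number of inequalities, each dominated by a non-negative combination of inequalities of earlier rounds.

**Theorem 3** *(a) A sequential pairing of at most $K$ path inequalities has strength at most $2K/(K+1)$. The gain of this family is $2K/(K+1)$.*

*(b) For $r\ge1$, inequalities of round $r$ have strength at most $r+1$. The gain of this family is $r+1$.*

**Proof:** By (6), $\rho\oplus1=4/(4-\rho)$ for $1\le\rho\le2$. This map sends $2K/(K+1)$ to $2(K+1)/(K+2)$, so Theorem 1 gives the upper bound in (a). Also $(r+1)\oplus r=r+1$. The upper bound in (b) follows by induction on $r$ and on the length of the sequence.

For the lower bounds, take the order whose branches stop on reaching depth $n$ or on making their $r$th upper step. Following lower children from any inner vertex exhibits its inequality as a sequential pairing. By induction on $r$, the root inequality is of round $r$.

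Consider the test instance with $b=n+1$, and put $q=1/(r+1)$ and $x^*=r$. An input with $|H|=r$ has $\beta-n+t=r+1$ and satisfies Lemma 4(ii). Every other input has $t=n$ and $\beta=|H|+1\le r$, and satisfies Lemma 4(i). Hence the gain is at least

$$\frac{n+1}{r+n/(r+1)},$$

which tends to $r+1$ as $n\to\infty$. For $r=1$ the order is sequential with $K=n+1$ inputs, and the ratio is $2K/(K+1)$. □

**Example 2** For $r=1$ and $n=2$, the scenarios are

$$x\ge1,\qquad x+2y_2\ge2,\qquad x+3y_1+y_2\ge3 .$$

Sequential pairing gives $x+y_2\ge2$ and then $x+y_1+y_2\ge3$. The point $(1,\frac12,\frac12)\in P$ has cost $2$. The ratio $3/2$ exceeds $\tau_3=27/19$, so replacing sequential pairing by the closed form (3) can lose strength. □

## 5 Pairing in an arbitrary order

### 5.1 A bounded number of inputs

**Theorem 4** *The gain $\Gamma_K$ of the pairing inequalities with at most $K$ inputs satisfies*

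$$1+\tfrac14\lfloor\log_2K\rfloor\ \le\ \Gamma_K\ \le\ 1+\tfrac14\log_2K+\tfrac14\log_2(1+\log_2K).$$

*The lower bound is obtained with a balanced order.*

**Proof:** Take the complete order of depth $n=\lfloor\log_2K\rfloor$ and its test instance with $b=n/2+2$. Put $q=1/b$ and $x^*=4/b$. For an input with $|H|=k$,

$$(1-kq)^+\beta^+=\frac{(b-k)^+(b-n+k)^+}{b}\le\frac4b,$$

since $(b-k)+(b-n+k)=4$. By Lemma 4(i), the path bound is at most $(4+n)/b=2$. Thus $\Gamma_K\ge b/2=1+n/4$.

For the upper bound, let $M(\rho)=16^{\rho-1}/\rho$. This function is increasing and log-convex on $[1,\infty)$, and $M(1)=1$. We claim that

$$M(\rho_1\oplus\rho_2)\le M(\rho_1)+M(\rho_2). \tag{9}$$

Let $\rho_1\ge\rho_2$ and $\rho=\rho_1\oplus\rho_2$. By (6), we may assume $\lambda=\rho_1-\rho_2<1$. Put

$$p=\frac{1+\lambda}2,\qquad\bar\rho=p\rho_1+(1-p)\rho_2=\frac{\sigma+\lambda^2}2,\qquad\delta=1-\lambda^2,\qquad\eta=\frac{\delta^2}{4(\bar\rho-1)+3\delta}.$$

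The denominator of $\eta$ equals $2\sigma-1-\lambda^2$, and division in (6) gives

$$\rho=\frac\sigma2+\frac{1+\lambda^2}4+\frac\eta4=\bar\rho+\frac{\delta+\eta}4 .$$

Since $\delta\le1\le\bar\rho$, we have $\eta\le\delta/(4\bar\rho-1)\le\frac13$. Hence $\delta+\eta\ge4\eta\bar\rho$, and so $\rho\ge(1+\eta)\bar\rho\ge2^\eta\bar\rho$. It follows that

$$M(\rho)=\frac{2^{\delta+\eta}\,16^{\bar\rho-1}}{\rho}\le2^\delta M(\bar\rho).$$

Let $h(p)=-p\log_2p-(1-p)\log_2(1-p)$. The series

$$1-h(p)=\sum_{k\ge1}\frac{\lambda^{2k}}{2k(2k-1)\ln2}$$

has positive coefficients summing to one, so $h(p)\ge\delta$. The weighted arithmetic-geometric mean inequality and log-convexity now give

$$M(\rho_1)+M(\rho_2)\ge2^{h(p)}M(\rho_1)^pM(\rho_2)^{1-p}\ge2^\delta M(\bar\rho).$$

This proves (9).

Define $\rho_K\ge1$ by $M(\rho_K)=K$. By Theorem 1, (9) and induction on the order, every pairing inequality with at most $K$ inputs has strength at most $\rho_K$. Since $M(\rho)\ge2^{\rho-1}$, we have $\rho_K\le1+\log_2K$. Substituting this in the right-hand side of $\rho_K=1+\frac14\log_2(K\rho_K)$ completes the proof. □

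### 5.2 An unlimited number of inputs

Suppose that the integer variables are binary, $y\in\{0,1\}^n$. For $g\ge0$ and a leaf $i$, let

$$Q_i(g,y)=\inf\{gx:(x,y')\in X_i\text{ for some }y'\le y\},$$

with $\inf\emptyset=\infty$.

**Theorem 5** *Suppose that all integer variables are binary, and let $g,a\ge0$. Then $gx+ay\ge b$ is dominated by a pairing inequality if and only if*

$$ay+\max_{i\text{ a leaf}}Q_i(g,y)\ge b\quad\text{for all }y\in\{0,1\}^n. \tag{10}$$

**Proof:** Path inequalities satisfy (10), and (10) passes to dominated inequalities because $Q_i$ is non-decreasing in $g$. Consider a pairing of $(g^1,a^1,b_1)$ and $(g^2,a^2,b_2)$, both satisfying (10), and let $J$ be as in (2). Its coefficients satisfy $g\ge g^1,g^2$. If $y(J)\ge1$, then $ay\ge a^1y+\Delta$, and we use (10) for the lower inequality. If $y(J)=0$, then $ay\ge a^2y$, and we use it for the upper one. This proves necessity.

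Conversely, assume (10) and take the complete order of depth $n$. For an input $(n,H)$, let $\hat y$ be zero on $H$ and one elsewhere, and put $\beta=b-a\hat y$. Choose $i$ with $Q_i(g,\hat y)\ge\beta$. Then

$$gx+\beta^+y(H)\ge\beta$$

is valid for $X_i$, because $y(H)=0$ implies $y\le\hat y$. Variables off the path can be set to zero in $X_i$, so deleting their terms leaves a path inequality. It fits the input, and Lemma 3 applies. □

Thus pairing coordinates the binary decisions across scenarios completely, but accounts for the continuous decisions of only one scenario at a time.

**Corollary 1** *For a covering program with binary integer variables and at most one continuous variable in total, the pairing inequalities and the variable bounds describe $\operatorname{conv}X_{\mathcal T}$.*

**Proof:** For fixed $y$, each scenario is either infeasible or imposes a lower bound on the continuous variable, if there is one. Thus $\max_iQ_i(g,y)=\inf\{gx:(x,y)\in X_{\mathcal T}\}$, and (10) says that the inequality is valid for $X_{\mathcal T}$. As in Lemma 1, $\operatorname{conv}X_{\mathcal T}$ is closed under increasing coordinates within their bounds. It is therefore described by the bounds and by inequalities with non-negative coefficients. □

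Corollary 1 includes the stochastic dynamic knapsack set with arbitrary coefficients. For large coefficients, [10, Theorem 5] shows that tree inequalities formed from the original rows already suffice. The next example shows that the corollary does not extend to two continuous variables.

**Example 3** Let $y$ be binary, and let scenario $i\in\{1,2\}$ require $x_i+y\ge1$ and $x_1+x_2\ge1$. By (10), every pairing inequality has

$$b\le\min\big\{\max\{g_1,g_2\},\ a+\min\{g_1,g_2\}\big\}\le\tfrac12(g_1+g_2+a).$$

So all of them hold at $(\frac12,\frac12,\frac12)$, which violates the valid inequality $x_1+x_2+y\ge2$. □

Corollary 1 also shows that pairing can recover the full factor $N$ identified in [6].

**Corollary 2** *With $N$ scenarios, every pairing inequality has strength at most $N$. The gain of all pairing inequalities, over programs with $N$ scenarios, is $N$.*

**Proof:** Given $z\in Z$, choose for each leaf a random $\xi^i\in X_i$ with $\mathbb E\xi^i\le z$. The mixed-integer point $\max_i\xi^i$ satisfies all path inequalities, and hence all pairing inequalities. Its mean is at most $\min\{Nz,u\}$. This gives the upper bound.

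For the lower bound, take unit-cost binary root variables indexed by $\{1,\dots,m\}^N$. The $i$th coordinate divides the index set into $m$ slices. Scenario $i$ requires $y(F)\ge1$ for every set $F$ containing one element of each of these slices. Equivalently, $y$ must equal one on an entire slice. The vector with all entries $1/m$ lies in $P$ and costs $m^{N-1}$. The integer optimum is $m^N-(m-1)^N$, and pairing attains it by Corollary 1. The ratio tends to $N$ as $m\to\infty$. □

### 5.3 Complexity

We now allow only the rows of a given system as inputs, as in [10, Theorem 7], but let their coefficients depend on the scenario. Given rows $x+a^ky\ge b_k$, with $x$ continuous and $y$ integer, let $C$ be the set of real $(x,y)\ge0$ satisfying every inequality derived from these rows by repeated pairing.

**Theorem 6** *For rows with coefficients in $\{0,1,2\}$ and positive integer right-hand sides, it is PSPACE-complete to decide whether $\min\{x+\sum_jy_j:(x,y)\in C\}$ is at least a given integer.*

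**Proof:** Derived inequalities have coefficient $1$ on $x$ and coefficients in $\{0,1,2\}$ on $y$, so there are finitely many. A pairing with $\Delta=0$ returns its lower inequality and can be omitted. Every derived inequality is therefore the last member of a chain

$$G_0,G_1,\dots,G_s, \tag{11}$$

where $G_0$ is a given row and $G_l$ is the pairing of $G_{l-1}$ with a derived lower inequality $L_l$ of strictly smaller right-hand side.

*Membership.* We can generate (11) nondeterministically, storing only its current member and generating each $L_l$ recursively. The recursion depth is at most the number of rows. By linear programming duality, a valid lower bound over $C$ follows from non-negativity and at most as many derived inequalities as there are variables. We guess these and check the implication. Savitch's theorem, that nondeterministic polynomial space equals PSPACE, gives membership [16].

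*Construction.* Deciding the truth of a quantified Boolean formula with a matrix in disjunctive normal form is PSPACE-complete. This follows from the conjunctive case [16] by negation. Let $v_1,\dots,v_m$ be the variables in order of quantification. Introduce a variable $y_\ell$ for each literal $\ell$, and call the two literals of $v_t$ *block $t$*.

For each term of the matrix, take the row $x+\sum_{\ell\text{ in the term}}y_\ell\ge1$. For each $t$, add *guard rows* with right-hand side $m+2-t$, coefficient $0$ on earlier blocks, and coefficient $1$ on later blocks. If $v_t$ is existential, there are two guards, with coefficients $(2,1)$ and $(1,2)$ on block $t$. If $v_t$ is universal, there is one, with coefficients $(2,2)$.

Pairings with $\Delta\ge1$ have the following properties.

(a) The support of the result is the union of the two supports. In particular, for $t\le m$, a derived inequality with right-hand side $m+2-t$ is positive on blocks $t,\dots,m$.

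(b) The coefficients of $G_l$ are at least those of $L_l$. A coefficient $2$ of $G_{l-1}$ decreases in $G_l$ only if $\Delta=1$ and $L_l$ has coefficient $0$ there.

Let $\alpha$ assign values to $v_1,\dots,v_{t-1}$, where $1\le t\le m+1$. An *$\alpha$-witness* is a derived inequality with right-hand side $m+2-t$, coefficient $0$ on the literals falsified by $\alpha$, and coefficients at most $1$ on blocks $t,\dots,m$. We prove two claims by downward induction on $t$.

**Claim 1:** *If the formula remaining after $\alpha$ is true, there is an $\alpha$-witness with all coefficients at most $1$.*

For $t=m+1$, take the row of a satisfied term. If $v_t$ is existential, take such a witness for a successful value of $v_t$. Pair it with the guard whose coefficient $2$ is on the newly falsified literal. That coefficient becomes $1$. If $v_t$ is universal, pair the guard successively with the witnesses for both values. Each pairing reduces one of the two coefficients to $1$. In both cases no other coefficient rises above $1$, and the required zeros are preserved.

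**Claim 2:** *If an $\alpha$-witness exists, the formula remaining after $\alpha$ is true.*

For $t=m+1$, the witness is the row of a term with no false literal. For $t\le m$, write it as in (11), so that $G_0$ is a guard for block $t$. By (a), all $G_l$ and $L_l$ vanish on the literals falsified by $\alpha$.

If $\Delta=1$ at step $l$, then $L_l$ is positive on the blocks after $t$, by (a). So by (b) no coefficient $2$ on those blocks ever decreases along the chain. Since $G_s$ has coefficients at most $1$ there, so do all $G_l$, and hence all $L_l$.

Each coefficient $2$ of $G_0$ must decrease at some step $l$. By (b), that $L_l$ is a witness for the extension of $\alpha$ that falsifies the corresponding literal. This gives a witness for one extension if $v_t$ is existential, and for both if it is universal. Claim 2 follows by induction.

*Conclusion.* If the formula is true, Claim 1 shows that $x+\sum_\ell y_\ell\ge m+1$ is valid for $C$. Conversely, suppose that this inequality is valid. By Farkas' lemma it is dominated by a non-negative combination of derived inequalities. The coefficient of $x$ limits the total weight to $1$, and no right-hand side exceeds $m+1$. So the weights sum to $1$, and only inequalities with right-hand side $m+1$ are used. By (a), all their coefficients are at least $1$, and hence equal to $1$. Each is a witness for the empty assignment, and the formula is true by Claim 2. □

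## 6 Conclusions and future research

For scalable programs with non-negative objectives and path inequalities, we have determined the gain of tree inequalities and of repeated sequential pairing exactly. For arbitrary orders with $K$ inputs, we have determined it up to an additive $O(\log\log K)$ term. The exact value of $\Gamma_K$ remains open.

These are worst-case results. The instances on which balanced orders are superior have scenario-dependent coefficients, as do models with random yields, and it would be useful to test balanced pairing on such models. It is also open how much of the advantage survives on the stochastic dynamic knapsack set when all path inequalities are allowed as inputs. By Corollary 1, this is the question of the worst-case gap of the path bound for that set.

## References

[1] M. Bodur, A. Del Pia, S. S. Dey, and M. Molinaro. Lower bounds on the lattice-free rank for packing and covering integer programs. *SIAM Journal on Optimization*, 29:55–76, 2019.

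[2] C. C. Carøe and R. Schultz. Dual decomposition in stochastic integer programming. *Operations Research Letters*, 24:37–45, 1999.

[3] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA*, pages 106–115, 2000.

[4] S. Dash and O. Günlük. On mixing inequalities: rank, closure, and cutting-plane proofs. *SIAM Journal on Optimization*, 20:1090–1109, 2009.

[5] S. S. Dey. A note on the split rank of intersection cuts. *Mathematical Programming*, 130:107–124, 2011.

[6] S. S. Dey, M. Molinaro, and Q. Wang. Analysis of sparse cutting planes for sparse MILPs with applications to stochastic MILPs. *Mathematics of Operations Research*, 43:304–332, 2018.

[7] M. Di Summa and L. A. Wolsey. Lot-sizing on a tree. *Operations Research Letters*, 36:7–13, 2008.

[8] M. X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69:335–349, 1995.

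[9] Y. Guan, S. Ahmed, and G. L. Nemhauser. Sequential pairing of mixed integer inequalities. *Discrete Optimization*, 4:21–39, 2007.

[10] Y. Guan, S. Ahmed, and G. L. Nemhauser. Cutting planes for multistage stochastic integer programs. *Operations Research*, 57:287–298, 2009. Theorem numbers refer to the preprint of September 15, 2006.

[11] O. Günlük and Y. Pochet. Mixing mixed-integer inequalities. *Mathematical Programming*, 90:429–457, 2001.

[12] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11:542–571, 1994.

[13] S. G. Kolliopoulos and N. E. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences*, 71:495–505, 2005.

[14] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In *Proceedings of STOC*, pages 771–782, 1992.

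[15] G. L. Nemhauser and L. A. Wolsey. A recursive procedure to generate all cuts for 0-1 mixed integer programs. *Mathematical Programming*, 46:379–390, 1990.

[16] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.
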